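\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CTE}{\mathbb{C}}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\Op}{O_{\mathbf{P}}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hth}{\widehat{\theta}}

\begin{document}
\title{A Short Proof of the Asymptotic Normality of a Bias-Reduced Estimator
of the Conditional Tail Expectation, with the Correct Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem for the estimator of the
conditional tail expectation ($CTE$) that Laidi, Rassoul and Ould Rouis
proposed for losses with infinite variance. Their theorem is false as printed:
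a sign in the estimator must be reversed, and the stated variance is too large
for every value of the parameters. We prove the corrected theorem, with the same
normalization and the same range of parameters and sample fractions. The proof
uses no Brownian approximation and no earlier limit theorem for tail
estimators. It also shows that the likelihood equations have a consistent
solution.
\end{abstract}

\section{Introduction and Motivation}\label{sect-1}

An insurer who sets capital aside needs to know how often large losses occur
and how large they are. The Value-at-Risk answers only the first question, and
it is not coherent in the sense of Artzner et al.\ (1999) \cite{artzner}. The
conditional tail expectation ($CTE$), which averages the losses beyond the
Value-at-Risk, is the usual remedy. When the losses have infinite variance,
however, the classical central limit theorem does not apply to its empirical
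version.

Peng (2001) \cite{peng2001} solved the corresponding problem for the mean by
fitting a Pareto tail to the largest observations, and Necir et al.\ (2010)
\cite{necir} carried the method over to the $CTE$. To reduce the bias, Brahimi
et al.\ (2013) \cite{brahimi} fitted a tail with two terms, using the censored
maximum likelihood estimators of Peng and Qi (2004) \cite{pengqi} and the
quantile estimator of Li et al.\ (2010) \cite{li}. Laidi et al.\ (2020)
\cite{laidi} adapted this construction to the $CTE$, and their theorem is our
subject. Another bias-reduced estimator of the $CTE$ is due to Deme et al.\
\cite{deme}.

Let $X_1,\dots,X_n$ be independent real losses with continuous distribution
function $F$ and quantile function $\Q$. For $t\in(0,1)$, the $CTE$ is
\[
\CTE(t)=\frac1{1-t}\int_t^1\Q(s)\,ds .
\]
As in \cite{laidi}, $F$ belongs throughout to the model of Hall \cite{hall}:
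\begin{equation}\label{hall}
1-F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad x\to\infty,
\end{equation}
with $c>0$, $d\ne0$, $1<\alpha<2$ and $\lambda=\beta/\alpha>1$.

Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics and $\Q_n$ for the
empirical quantile function. For an integer $k<n$, let $Y_1,\dots,Y_k$ be the
values of $\log(X_j/X_{n-k,n})$ at the $k$ largest observations, in their order
of appearance, and let $\overline Y$ be their mean. For $\theta=(a,b,w)$ put
\[
G_\theta(y)=\frac ab(1-w)e^{(b-a)y}+w .
\]
The likelihood equations of \cite{pengqi}, in the unknowns $0<a<b$, are
\begin{equation}\label{cml}
\frac1k\sum_{i=1}^k\frac1{G_\theta(Y_i)}=1,\quad
\frac1k\sum_{i=1}^k\frac{Y_i}{G_\theta(Y_i)}=\frac1b,\quad\text{where }
w=\frac{ab}{b-a}\Big(\frac1a-\overline Y\Big).
\end{equation}
Given a solution $(\ha,\hb)$, with corresponding value $\hw$, set
\begin{equation}\label{cd}
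\widehat c=\frac kn X_{n-k,n}^{\ha}(1-\hw),\qquad
\widehat d=\frac kn X_{n-k,n}^{\hb}\,\hw .
\end{equation}
The estimator of the $CTE$ is defined by
\begin{multline}\label{est}
(1-t)\overline{\CTE}_n(t)=\int_t^{1-k/n}\Q_n(s)\,ds\\
+\frac kn\Big(\frac{n\widehat c}k\Big)^{1/\ha}
\left(\frac{\ha}{\ha-1}
+\frac{\widehat d\,\widehat c^{\,-\hb/\ha}(k/n)^{\hb/\ha-1}}{\hb-1}\right).
\end{multline}
Theorem 1 of \cite{laidi} asserts that it is asymptotically normal with variance
\begin{equation}\label{old}
\sigma_0^2(\alpha,\beta)=\frac{\alpha^2\beta^4}{(\alpha-1)^4(\alpha-\beta)^4}
+\frac2{2-\alpha}+\frac{2\alpha\beta^2}{(\alpha-1)^2(\alpha-\beta)^2}.
\end{equation}

\emph{That statement is false as printed}, for two reasons. First,
\cite{laidi} gives $\widehat d$ the sign opposite to (\ref{cd}). This appears
to be a misprint, since (\ref{cd}) is the formula in \cite{brahimi}, but it
makes the normalized error diverge. Second, with the right sign the limiting
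variance is never (\ref{old}). We prove both facts, together with the corrected
theorem.

The argument of \cite{laidi} rests on the limit theorem of \cite{pengqi}, on
expansions from \cite{li}, and on Brownian bridge representations from
\cite{brahimi,necir}, which use the weighted approximation of Cs\"org\H{o} et
al.\ \cite{cchm}. We need none of these. The equations (\ref{cml}) say that
the fitted tail and the sample give the same mean to four functions, counting
the constant. The $CTE$ requires the mean of $e^y$, and we replace $e^y$ by its
projection on these four functions. Given $X_{n-k,n}$, only sums of independent
variables remain, and one rational function gives the variance.

The tools are classical. Reducing the top observations to an independent sample
is standard \cite{dhf}; Beirlant et al.\ \cite{bjs} do so for a related
second-order fit. Johansson \cite{johansson} separates the body, the number of
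exceedances and the fitted tail at a deterministic threshold. Projection on the
scores is a basic principle of likelihood theory \cite{vdv}, and the use of
Brouwer's theorem for likelihood equations goes back to Aitchison and Silvey
\cite{as}. The sign-change argument and the rational function are borrowed from
the theory of Chebyshev and M\"untz systems \cite{be}.

Section \ref{sect-2} states the result. Section \ref{sect-3} compares it with
the published statement, and Section \ref{sect-4} concludes. The proof occupies
Section \ref{sect-5}.

\section{Main result and its practical implementation}\label{sect-2}

Let $\U(s)=\Q(1-1/s)$, so that $\U(s)\sim(cs)^{1/\alpha}$, and let
$I_\gamma(x)=(x^\gamma-1)/\gamma$. The third-order condition requires that, for
all $x>0$,
\begin{multline}\label{third}
\lim_{s\to\infty}\frac1{A_2(s)}
\left(\frac{\log(\U(sx)/\U(s))-\alpha^{-1}\log x}{A_1(s)}-I_{1-\lambda}(x)\right)\\
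=\frac{I_{1-\lambda+\rho}(x)-I_{1-\lambda}(x)}{\rho}.
\end{multline}
Here $A_1(s)\sim d\alpha^{-1}(1-\lambda)c^{-\lambda}s^{1-\lambda}$, the function
$A_2$ tends to zero with constant sign, and $|A_2|$ is regularly varying with
index $\rho\le0$. For $\rho=0$ the right side is read as a limit. This is the
standard form of condition (21) of \cite{laidi}. In that paper the limit has an
extra factor, absent from \cite{brahimi}, the index $\rho$ is called positive,
and $A_1$ is identified with its leading term. We regard these as slips of
notation; the form of the limit will play no role.

We use one textbook consequence of Drees's inequality (\cite{drees};
\cite[Theorem B.3.10]{dhf}). Suppose that $f$ is measurable, $a>0$, $A\to0$
with constant sign, $\gamma<0$, $\rho\le0$, and
\[
\frac1{A(s)}\Big(\frac{f(sx)-f(s)}{a(s)}-I_\gamma(x)\Big)
\to\frac{I_{\gamma+\rho}(x)-I_\gamma(x)}\rho\qquad(x>0).
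\]
Then the left side is bounded uniformly in $x\ge1$ and large $s$. Taking
$f(s)=\pm(\log\U(s)-\alpha^{-1}\log s)$ and $a=|A_1|$ gives
\begin{equation}\label{unif}
\sup_{x\ge1}\Big|\log\frac{\U(sx)}{\U(s)}-\frac{\log x}\alpha
-A_1(s)I_{1-\lambda}(x)\Big|=O\big(|A_1(s)A_2(s)|\big).
\end{equation}

The conditions on $k=k_n$ are those of \cite{laidi}:
\begin{equation}\label{k}
\begin{gathered}
k\to\infty,\qquad k/n\to0,\qquad \sqrt k\,|A_1(n/k)|\to\infty,\\
\sqrt k\,A_1^2(n/k)\to0,\qquad \sqrt k\,A_1(n/k)A_2(n/k)\to0 .
\end{gathered}
\end{equation}

It remains to say which solution of (\ref{cml}) is meant. The proof in
\cite{laidi} works with a consistent one. We allow any solution in a fixed
compact neighbourhood $K$ of $(\alpha,\beta)$, as large as one likes, inside
the open set
\[
\Theta=\Big\{(a,b):\ a>0,\ \ \max(a,\alpha)<\min(b,\beta),\ \
\frac1a+\frac1b>\frac1\alpha\Big\}.
\]
In particular, every consistent sequence of solutions is covered.

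\begin{theorem}\label{main}
Let $F$ satisfy (\ref{hall}) and (\ref{third}), or only (\ref{hall}) and
(\ref{unif}), and let $k$ satisfy (\ref{k}). With probability tending to one,
(\ref{cml}) has a solution in $K$. Every estimator $(\ha,\hb)$ that is such a
solution with probability tending to one is consistent, and for each fixed
$t\in(0,1)$,
\begin{equation}\label{clt}
\frac{\sqrt n\,\big(\overline{\CTE}_n(t)-\CTE(t)\big)(1-t)}
{(k/n)^{1/2}(nc/k)^{1/\alpha}}
\to_d\mathcal N\big(0,\sigma^2(\alpha,\beta)\big),
\end{equation}
where
\[
\sigma^2(\alpha,\beta)=\frac\alpha{2-\alpha}
\left(\frac{\beta-\alpha+1}{(\alpha-1)(\beta-1)}\right)^4 .
\]
If $\widehat d$ is replaced by $-\widehat d$, the left side of (\ref{clt})
tends in probability to $-\infty$ when $d>0$ and to $+\infty$ when $d<0$.
\end{theorem}

Since $X_{n-k,n}/(nc/k)^{1/\alpha}\to1$ in probability, the interval
\[
\overline{\CTE}_n(t)\pm z\,\sigma(\ha,\hb)\,\frac{\sqrt k\,X_{n-k,n}}{n(1-t)}
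\]
has asymptotic coverage $1-\zeta$ when $z$ is the standard normal quantile of
order $1-\zeta/2$.

For nonnegative losses the proof also covers the mean: take $t=q=0$ in Step~4.
So $\sigma^2$ should also replace (\ref{old}) in \cite[Theorem 2.4]{brahimi}.

\section{Comparison with the published variance}\label{sect-3}

We claim that $\sigma^2<\sigma_0^2$ whenever $1<\alpha<2$ and $\beta>\alpha$.
Put
\[
r=\frac{\beta-\alpha+1}{(\alpha-1)(\beta-1)}
=1+\frac{(2-\alpha)\beta}{(\alpha-1)(\beta-1)},\qquad
s=\frac{\beta}{(\alpha-1)(\beta-\alpha)} .
\]
Then $0<r-1<(2-\alpha)s$ and $1<(\alpha-1)s$, so $r<s$ and $r+1<\alpha s$. Hence
\begin{align*}
\sigma^2-\frac\alpha{2-\alpha}
&=\frac{\alpha}{2-\alpha}(r-1)(r+1)(r^2+1)<\alpha^2s^2(s^2+1)\\
&<(1+\alpha s^2)^2=\sigma_0^2-\frac\alpha{2-\alpha}.
\end{align*}
The table evaluates the two formulas for the models simulated in \cite{laidi}.
\begin{center}
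\begin{tabular}{|l|c|c|r|r|}
\hline
Model & $\alpha$ & $\beta$ & $\sigma^2$ & $\sigma_0^2$\\ \hline
Fr\'echet, $F(x)=\exp(-x^{-\alpha})$ & 1.5 & 3 & 117.19 & 628.00\\
 & 1.75 & 3.5 & 32.39 & 187.75\\ \hline
Burr, $F(x)=1-(1+x)^{-\alpha}$ & 1.5 & 2.5 & 151.70 & 1485.25\\
 & 1.75 & 2.75 & 37.74 & 608.61\\ \hline
\end{tabular}
\end{center}

The Fr\'echet law is an explicit counterexample to (\ref{old}). It has
\[
\alpha\log\U(s)=\log s-\frac1{2s}-\frac5{24s^2}+O(s^{-3}),
\]
so (\ref{third}) holds with $\lambda=2$, $\rho=-1$,
$A_1(s)=(2\alpha s)^{-1}(1+5/(6s))$ and $A_2(s)=-5/(6s)$. The sequence
$k=\lfloor n^{3/4}\rfloor$ satisfies (\ref{k}).

The discrepancy arises because \cite{laidi} keeps only the fluctuation of
$\ha/(\ha-1)$ in the last term of (\ref{est}). The factor
$(n\widehat c/k)^{1/\ha}$ and the term containing $\widehat d$ contribute at
the same order.

As a check, when $\beta\to\infty$ the variance $\sigma^2$ tends to
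$\alpha/((2-\alpha)(\alpha-1)^4)$, which is Peng's variance for a one-term
Pareto fit \cite{peng2001}.

\section{Conclusion}\label{sect-4}

Once the sign of $\widehat d$ is restored, the estimator of Laidi et al.\ is
asymptotically normal and centred, at the rate they announced. Its variance is
Peng's variance multiplied by $((\beta-\alpha+1)/(\beta-1))^4$. This factor is
the cost of estimating the second term of the tail.

\section{Proof of Theorem \ref{main}}\label{sect-5}

Limits of random quantities are in probability unless marked otherwise, and we
discard events whose probability tends to zero. Integrals without limits are
over $y\in(0,\infty)$.

\subsection*{Step 1. Conditioning on the threshold}

Put $u=X_{n-k,n}$ and $p=1-F(u)$. Then $p$ is the $(k+1)$th smallest of $n$
independent uniform variables, and $u=\U(1/p)$ almost surely. The beta law of
$p$ gives
\begin{equation}\label{p}
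\frac{k-np}{\sqrt k}\to_d\mathcal N(0,1),\qquad\text{hence}\qquad
\frac u{(nc/k)^{1/\alpha}}\to1 .
\end{equation}
Given $p$, the $k$ uniform variables below $p$ and the $n-k-1$ above $p$ form
two independent samples, uniform on $(0,p)$ and on $(p,1)$. Thus
$Y_i=\log\big(\U(e^{\alpha\eta_i}/p)/\U(1/p)\big)$, where the $\eta_i$ are
independent exponential variables of rate $\alpha$, independent of $p$ and of
the observations below $u$.

Let $w_n=\alpha A_1(1/p)/(1-\lambda)$, which has the sign of $d$. Since
$np/k\to1$ and $|A_1|,|A_2|$ vary regularly, (\ref{k}) and (\ref{unif}) give
$\sqrt k|w_n|\to\infty$, $\sqrt kw_n^2\to0$ and
\begin{equation}\label{Y}
Y_i=\eta_i+\frac{w_n}\alpha\big(e^{-(\beta-\alpha)\eta_i}-1\big)+R_n(\eta_i),
\qquad\sup|R_n|=\op(k^{-1/2}),
\end{equation}
where the function $R_n$ depends only on $p$. In particular $|Y_i-\eta_i|$ is
bounded by a function of $p$ that tends to zero, which we may assume is at
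most $1$.

Write $e_a(y)=ae^{-ay}$ and $f_\theta=(1-w)e_a+we_b$, and define
\[
P_k\varphi=\frac1k\sum_{i=1}^k\varphi(Y_i),\qquad
P\varphi=\E(\varphi(Y_1)\mid p),\qquad
P_\theta\varphi=\int\varphi f_\theta .
\]
Let $\theta_n=(\alpha,\beta,w_n)$ and $\theta_0=(\alpha,\beta,0)$. Apply
Taylor's formula to (\ref{Y}), use $\E e^{\eta_1}<\infty$, and integrate by
parts. Uniformly over $\varphi$ with $|\varphi'|,|\varphi''|\le e^y$, this gives
\begin{equation}\label{bias}
\begin{split}
P\varphi&=\int\varphi e_\alpha+w_n\int\varphi'(y)(e^{-\beta y}-e^{-\alpha y})
+O(w_n^2+\sup|R_n|)\\
&=P_{\theta_n}\varphi+\op(k^{-1/2}).
\end{split}
\end{equation}
Next, $(P_k-P)\varphi=\int\varphi'(S_k-S)$, where $S_k$ and $S$ are the
survival functions of $P_k$ and $P$, and
\[
\E\Big(\sqrt k\int|S_k-S|\ \Big|\ p\Big)\le\int\sqrt S
\le\int e^{-\alpha(y-1)/2}<\infty .
\]
So, with $Z_n=\sqrt k(P_k-P_{\theta_n})$ and
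$\|\varphi\|=\sup_{y\ge0}(|\varphi'|+|\varphi''|)$,
\begin{equation}\label{Z}
|Z_n\varphi|\le\Op(1)\,\|\varphi\|\qquad\text{uniformly in }\varphi .
\end{equation}
In particular $\overline Y\to1/\alpha$.

\subsection*{Step 2. The likelihood equations}

Since $f_\theta=e_bG_\theta$, we have $P_\theta(1/G_\theta)=1$ and
$P_\theta(y/G_\theta)=1/b$. The definition of $w$ in (\ref{cml}) says that
$P_\theta y=\overline Y$. Therefore (\ref{cml}) is the system
\begin{equation}\label{mom}
(P_k-P_\theta)\psi_\theta=0,\qquad
\psi_\theta=(y,\ 1/G_\theta,\ y/G_\theta)^{\top}.
\end{equation}

Uniformly on $K$, the $w$ of (\ref{cml}) tends to
$w_*=b(\alpha-a)/(\alpha(b-a))$. At $w=w_*$,
\[
1-w=\frac{a(b-\alpha)}{\alpha(b-a)}>0,\qquad
G_\theta(0)=a\Big(\frac1a+\frac1b-\frac1\alpha\Big)>0 .
\]
Fix $\varepsilon>0$ so that $1-w$ and $G_\theta(0)$ stay positive on
$L=\{\theta:(a,b)\in K,\ |w-w_*|\le\varepsilon\}$, a compact neighbourhood of
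$\theta_0$. Solutions of (\ref{cml}) in $K$ then correspond to solutions of
(\ref{mom}) in $L$. The function $e^{-(b-a)y}G_\theta(y)$ lies between
$G_\theta(0)$ and $a(1-w)/b$. So the first two derivatives of $1/G_\theta$ and
$y/G_\theta$ decay exponentially, uniformly on $L$, and
$\theta\mapsto\psi_\theta$ is continuous on $L$ for $\|\cdot\|$.

Put $D_n=\sqrt k\,\mathrm{diag}(1,w_n,1)$ and treat $\theta$ as a column. We
have the exact identity
\begin{equation}\label{lin}
\begin{gathered}
\sqrt k\,(f_\theta-f_{\theta_n})=\ell_\theta D_n(\theta-\theta_n),\\
\ell_\theta=\Big((1-w)\frac{e_a-e_\alpha}{a-\alpha},\
\frac{e_b-e_\beta}{b-\beta},\ e_b-e_\alpha\Big),
\end{gathered}
\end{equation}
where a quotient $0/0$ means the derivative. Note that $\int\ell_\theta=0$. The
entries of $\ell_\theta$ are linearly independent, because $w\ne1$ and
$\{a,\alpha\}$ is disjoint from $\{b,\beta\}$.

The $3\times3$ matrix $J(\theta)=\int\psi_\theta\ell_\theta$ is deterministic
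and continuous on $L$. It is also invertible. Suppose that $J(\theta)h=0$ with
$h\ne0$. Then $m=\ell_\theta h\ne0$ is orthogonal to
$1,y,1/G_\theta,y/G_\theta$, hence to $v/G_\theta$ for every $v$ in the span of
$1,y,e^{(b-a)y},ye^{(b-a)y}$. By Rolle's theorem, a nonzero sum
$\sum\pi_j(y)e^{c_jy}$, with polynomials $\pi_j$ such that
$\sum(1+\deg\pi_j)\le4$, has at most three real zeros counted with
multiplicity. This applies to $m$ and to $v$. Choose $v\ne0$ vanishing at three
distinct points: the sign changes of $m$ in $(0,\infty)$, completed if
necessary by negative points. These zeros are simple and $v$ has no others. So
$mv/G_\theta$ has constant sign on $(0,\infty)$ and a nonzero integral, a
contradiction.

By (\ref{lin}), the system (\ref{mom}) on $L$ is now equivalent to
\begin{equation}\label{fix}
\theta=\theta_n+D_n^{-1}J(\theta)^{-1}Z_n\psi_\theta .
\end{equation}
By (\ref{Z}), $J(\theta)^{-1}Z_n\psi_\theta=\Op(1)$ uniformly on $L$. Also
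$D_n^{-1}\to0$. So the right side of (\ref{fix}), which is continuous in
$\theta$, tends to $\theta_0$ uniformly on $L$. With probability tending to one
it maps a fixed closed ball in $L$ centred at $\theta_0$ into itself, and
Brouwer's theorem gives a solution. Moreover, by (\ref{fix}), every solution
$\hth=(\ha,\hb,\hw)$ in $L$ satisfies
\begin{equation}\label{rate}
\hth\to\theta_0,\qquad
\big(\ha-\alpha,\ w_n(\hb-\beta),\ \hw-w_n\big)=\Op(k^{-1/2}).
\end{equation}
In particular $\hw/w_n\to1$.

Finally, (\ref{Z}), (\ref{lin}) and (\ref{rate}) give
$\sqrt k\,|(P_k-P_{\hth})\varphi|\le\Op(1)\|\varphi\|$ uniformly in $\varphi$.
Apply this to the entries of $\psi_{\theta_0}-\psi_{\hth}$ and use (\ref{mom}).
We obtain
\begin{equation}\label{match}
P_{\hth}v=P_kv+\op(k^{-1/2})
\end{equation}
for each $v$ in
$V=\mathrm{span}\{1,\ y,\ e^{-(\beta-\alpha)y},\ ye^{-(\beta-\alpha)y}\}$.

\subsection*{Step 3. The tail term}

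Let
\[
B(z)=\left(\frac{(z-\alpha)(z-\beta)}{z(z+\beta-\alpha)}\right)^2,\qquad
\widetilde g(z)=\frac{1-B(z)/B(1)}{z-1}.
\]
The rational function $\widetilde g$ vanishes at infinity, and its only poles
are double poles at $0$ and $\alpha-\beta$. By partial fractions, there is
$g\in V$ with $\int g(y)e^{-zy}=\widetilde g(z)$ for $z>0$. Then
\begin{equation}\label{gamma}
\int(e^y-g)\,e_z=\frac{zB(z)}{(z-1)B(1)},\qquad z>1,
\end{equation}
has double zeros at $\alpha$ and $\beta$. Equivalently,
$\int(e^y-g)\,v\,e_\alpha=0$ for all $v\in V$. Take $v=1$ and $v=g$, and use
$B(\alpha-z)=1/B(z)$:
\begin{equation}\label{var}
\begin{gathered}
\E g(\eta_1)=\frac\alpha{\alpha-1},\\
\E g(\eta_1)^2=\alpha\,\widetilde g(\alpha-1)
=\frac\alpha{2-\alpha}\Big(\frac1{B(1)^2}-1\Big)=\sigma^2-\frac\alpha{2-\alpha}.
\end{gathered}
\end{equation}

By (\ref{cd}), the last term of (\ref{est}) equals $(k/n)uT$, where
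\begin{equation}\label{T}
T=\frac{\ha(1-\hw)^{1/\ha}}{\ha-1}+\frac{\hw(1-\hw)^{(1-\hb)/\ha}}{\hb-1}.
\end{equation}
Expanding in $\hw$ gives
\[
T=\frac{\ha-\hw}{\ha-1}+\frac{\hw}{\hb-1}+\Op(\hw^2)=P_{\hth}e^y+\op(k^{-1/2}).
\]
The double zeros of (\ref{gamma}) and the rates (\ref{rate}) show that
\[
P_{\hth}(e^y-g)=\Op\big((\ha-\alpha)^2+|\hw|(\hb-\beta)^2\big)=\op(k^{-1/2}).
\]
Likewise $P_{\theta_n}(e^y-g)=0$, so $P(e^y-g)=\op(k^{-1/2})$ by (\ref{bias}).
Together with (\ref{match}) for $v=g$, these relations yield
\begin{equation}\label{tail}
\sqrt k\,(T-Pe^y)=\sqrt k\,(P_k-P)g+\op(1)=W_1+\op(1),
\end{equation}
where
\[
W_1=\frac1{\sqrt k}\sum_{i=1}^k\big(g(\eta_i)-\E g(\eta_1)\big).
\]
The last equality in (\ref{tail}) holds because $g$ is Lipschitz, so that the
conditional variance of $g(Y_1)-g(\eta_1)$ given $p$ tends to zero by
(\ref{Y}).

\subsection*{Step 4. Three independent normal terms}

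Let $q=\Q(t)$, let $F_n$ be the empirical distribution function, and write
$x\vee q=\max(x,q)$. We may assume $p<1-t$, so that $u>q$. Then
\[
\int_t^{1-k/n}\Q_n(s)\,ds=\frac1n\sum_{i=1}^{n-k}(X_{i,n}\vee q)-tq
+\int_t^{F_n(q)}(\Q_n(s)-q)\,ds .
\]
The last integral has modulus at most $|F_n(q)-t|\,|\Q_n(t)-q|$. This is
$\Op(n^{-1/2})$, because $F(q)=t$ and $\Q_n(t)=\Op(1)$. On the other hand,
\[
(1-t)\CTE(t)=(1-p)\mu+pu\,Pe^y-tq,\qquad
\mu=\frac1{1-p}\int_0^{1-p}(\Q(s)\vee q)\,ds,
\]
and $\mu=\Op(1)$. Subtract the two identities and multiply by $n/(u\sqrt k)$.
Since $\alpha<2$, (\ref{p}) gives $\sqrt n/(u\sqrt k)\to0$. Using (\ref{tail}),
we get
\begin{equation}\label{dec}
\frac{n(1-t)}{u\sqrt k}\big(\overline{\CTE}_n(t)-\CTE(t)\big)=W_1+W_2+W_3+\op(1),
\end{equation}
where
\[
W_2=\frac{k-np}{\sqrt k}\Big(Pe^y-\frac\mu u\Big),\qquad
W_3=\frac1{u\sqrt k}\sum_{i=1}^{n-k-1}\big((X_{i,n}\vee q)-\mu\big).
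\]

By the central limit theorem, $W_1\to_d\mathcal N(0,\mathrm{Var}\,g(\eta_1))$.
By (\ref{bias}), $Pe^y\to\alpha/(\alpha-1)=\E g(\eta_1)$, so (\ref{p}) gives
$W_2\to_d\mathcal N(0,(\E g(\eta_1))^2)$.

Given $p$, the variable $W_3$ is a sum of independent centred terms, each
bounded by $(u-q)/(u\sqrt k)\to0$. Since $\Q(1-s)\sim(c/s)^{1/\alpha}$ as
$s\downarrow0$, we have
$\int_0^{1-p}(\Q(s)\vee q)^2ds\sim pu^2\alpha/(2-\alpha)\to\infty$. The
conditional variance of $W_3$ is therefore
\[
\frac{n-k-1}{ku^2}\Big(\frac1{1-p}\int_0^{1-p}(\Q(s)\vee q)^2\,ds-\mu^2\Big)
\to\frac\alpha{2-\alpha}.
\]
By Lindeberg's theorem, the conditional characteristic function of $W_3$ tends
in probability to that of $\mathcal N(0,\alpha/(2-\alpha))$.

Now $W_2$ is a function of $p$, and $W_1$ is independent of $(p,W_3)$. Hence the
three terms converge jointly to independent normal variables. By (\ref{var}),
their variances add up to
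\[
\E g(\eta_1)^2+\frac\alpha{2-\alpha}=\sigma^2(\alpha,\beta).
\]
The left side of (\ref{clt}) is that of (\ref{dec}) multiplied by
$u/(nc/k)^{1/\alpha}\to1$. This proves (\ref{clt}).

Replacing $\widehat d$ by $-\widehat d$ reverses the sign of the second term of
(\ref{T}). This adds $-2\sqrt k\,w_n(1+\op(1))/(\beta-1)$ to (\ref{dec}). Since
$\sqrt k|w_n|\to\infty$ and $w_n$ has the sign of $d$, the last assertion
follows.\hfill$\square$

\end{document}
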